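# The Optimal Sample Complexity of Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many demonstrations are needed to match an expert in a Markov decision process with known dynamics and an unknown reward that is linear in $k$ known features. Features are bounded, weights lie in the unit $\ell_1$ ball, and demonstrations record states and actions. If values are normalized and the expert is within $\Delta$ of optimal, then

$$\Theta\left(\frac{\log(1+\epsilon\sqrt k)+(\epsilon+\Delta)\log(1/\delta)}{\epsilon^2}\right)$$

demonstrations are necessary and sufficient to come within $\epsilon$ of the expert with probability $1-\delta$. This improves the bounds $O(k\epsilon^{-2}\log(k/\delta))$ of Abbeel and Ng and $O(\epsilon^{-2}\log(k/\delta))$ of Syed and Schapire. For an optimal expert it is $O((\sqrt k+\log(1/\delta))/\epsilon)$. The result holds for arbitrary stochastic dynamics, hides no logarithmic factor, and is attained by a learner that is not told $\Delta$, $\epsilon$ or $\delta$.

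## 1. Introduction

When the dynamics of a Markov decision process (MDP) are known, good behavior can be computed as soon as someone supplies a reward function. Often nobody can. A driver who cannot say how speed should be weighed against safety can still show us how to drive. Simulation is then cheap and the driver's time is expensive, so we would like to know how many demonstrations are needed.

Abbeel and Ng (2004) posed this problem for rewards that are linear in $k$ features. Their Theorem 2 shows that $O(k\epsilon^{-2}\log(k/\delta))$ demonstrations suffice to come within $\epsilon$ of the expert's normalized value. Syed and Schapire (2007) reduced this to $O(\epsilon^{-2}\log(k/\delta))$. Both methods average the features along the $m$ demonstrations, and so inherit the $m^{-1/2}$ error of an average.

Faster rates are known in other settings. Rajaraman et al. (2020; 2021) obtain $1/m$ rates for deterministic experts under known dynamics, with bounds that grow with the number of states. They also relate imitation to estimating the expert's value, and show in three-state MDPs that optimality of the expert helps. Swamy et al. (2022) and Foster et al. (2024) assume that the expert belongs to a restricted class of policies. Schlaginhaufen and Kamgarpour (2026) and Zhou et al. (2026) prove fast rates for regularized criteria.

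The closest results that restrict only the reward concern one-step problems. For a finite reward class $\mathcal R$ and an expert with suboptimality $\Delta$, Joshi et al. (2025) obtain error of order $\sqrt{\Delta\log|\mathcal R|/m}+\log|\mathcal R|/m$. A net of our reward class has $\log|\mathcal R|$ of order $k\log m$. For an optimal expert, with weights and features in the Euclidean unit ball, Sakaue (2026) and Gupta et al. (2026) prove regret $O(\sqrt k)$, improving on the $O(k)$ of Dewasurendra (2026). Features in a cube can have length $\sqrt k$, so this gives error $O(k/m)$ in our normalization.

We show that in every MDP and for every expert, error

$$O\left(\frac{\sqrt k+\log(1/\delta)}{m}+\sqrt{\frac{\Delta\log(1/\delta)}{m}}\right)$$

is attainable. The number of features is absent from the slow term, and enters the fast term only through its square root. For $m<k$ we replace $\sqrt k$ by $\sqrt{m\log(ek/m)}$, and we prove that the resulting bound is optimal in all its parameters.

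Unlike Abbeel and Ng, we use the expert's actions as well as its states, and we show that this is necessary. Our result concerns the number of demonstrations only. The learner is not computationally efficient.

## 2. Preliminaries

An MDP\R consists of finite state and action sets, transition probabilities, an initial distribution, and a discount $\gamma\in(0,1)$. The learner knows these and a feature map $\phi$ from states to $[-1,1]^k$. The unknown reward is $w^*\cdot\phi$, where $w^*\in B=\{w:\|w\|_1\le1\}$. Replacing $\phi$ by $(1+\phi)/2$ halves all differences of values, so our upper and lower bounds also hold for features in $[0,1]^k$.

Policies may be randomized and history dependent. We normalize the **feature expectations** as

$$\mu(\pi)=\frac{1-\gamma}{\gamma}\,E\Big[\sum_{t\ge1}\gamma^t\phi(s_t)\,\Big|\,\pi\Big]\in[-1,1]^k .$$

The term $t=0$ is omitted because it is the same for all policies. A difference of $\epsilon$ in $w^*\cdot\mu$ is a difference of $\epsilon\gamma/(1-\gamma)$ in discounted reward.

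The learner sees $m$ independent state-action trajectories of an arbitrary expert policy $\pi_E$ and outputs a policy $\tilde\pi$. Write $\mu_E=\mu(\pi_E)$. The learner's **shortfall** is $w^*\cdot(\mu_E-\mu(\tilde\pi))$. The expert's **suboptimality** is $\Delta=\max_\pi w^*\cdot(\mu(\pi)-\mu_E)$.

We cut trajectories at a time $H$ with $\gamma^H\le1/m$. This changes each value by at most $1/m$, which our bounds absorb. A trajectory $\tau=(s_0,a_0,\dots,s_H)$ then has $N=2H+1$ entries. Let $\Phi(\tau)\in[-1,1]^k$ be its normalized feature sum. Let $\mathcal P$ be the set of trajectory laws of policies, which is convex because policies can be mixed. For $Q\in\mathcal P$ and $u\in\mathbb R^k$ put

$$\mu(Q)=E_Q\Phi,\qquad M=\{\mu(Q):Q\in\mathcal P\},\qquad \Delta_Q(u)=\max_{y\in M}u\cdot(y-\mu(Q)).$$

It is enough to output a point $\hat\mu\in M$, since some policy attains it. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

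## 3. Algorithm

Suppose first that we have a finitely supported prior on the expert's law $P\in\mathcal P$. Given $\tau_1,\dots,\tau_m$, proceed as follows.

1. Let $Q_i\in\mathcal P$ be the predictive law of $\tau_i$ given $\tau_1,\dots,\tau_{i-1}$.
2. Reveal $\tau_i$ one entry at a time, tracking the conditional expectation of $\Phi$ under $Q_i$. If entry $t$ is an action, let $d_{i,t}$ be the change that it causes. If entry $t$ is a state, let $d_{i,t}=0$. Set $X_i=\sum_t d_{i,t}$.
3. Form $\bar\mu=\frac1m\sum_i(\mu(Q_i)+X_i)$.
4. Return a point $\hat\mu\in M$ nearest to $\bar\mu$ in $\ell_\infty$.

Step 2 discards the changes caused by random transitions, much as in doubly robust policy evaluation (Jiang & Li, 2016). Let $P$ be in the support of the prior. Then $P$-almost surely $P\ll Q_i$, and the two laws have the same transition probabilities. The discarded changes therefore have conditional mean zero under $P$, and

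$$E_P[X_i\mid\tau_1,\dots,\tau_{i-1}]=\mu(P)-\mu(Q_i).\tag{1}$$

So $\bar\mu$ is unbiased, although it may lie outside $M$. Write $\Delta_i=\Delta_{Q_i}$ and $\Gamma=\sum_i\Delta_i$. By duality,

$$m\|\hat\mu-\bar\mu\|_\infty=\max_{u\in B}\Big[u\cdot\sum_iX_i-\Gamma(u)\Big].\tag{2}$$

The two terms on the right are linked. If $u\cdot X_i$ fluctuates, then $Q_i$ randomizes between actions of different value, so it is suboptimal for $u$. Thus $M$ has room in the directions in which $\bar\mu$ is noisy.

### 3.1. Removing the prior

Our bounds for this procedure hold on average over the prior, for every prior. We will express them through a loss that is convex in the map from data to $M$, given in Eq. (15). By the minimax theorem, one map satisfies them for all experts. That map is our learner. It solves a finite-dimensional convex program with one vector variable for each possible data set.

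## 4. Theoretical results

Define

$$b=b(k,m)=\begin{cases}\sqrt{m\log(ek/m)},&m\le k,\\ \sqrt k,&m>k.\end{cases}$$

**Theorem 1.** *For every MDP\R, feature map into $[-1,1]^k$ and $m\ge1$, there is a learner such that the following hold for every expert, every $w^*\in B$ and every $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$,*

$$|w^*\cdot(\mu_E-\mu(\tilde\pi))|\le C\left(\frac{b+\log(2/\delta)}m+\sqrt{\frac{\Delta\log(2/\delta)}m}\right).$$

*(b) The expected shortfall is at most $Cb/m$.*

*(c) With probability at least $1-\delta$, $\|\mu_E-\mu(\tilde\pi)\|_\infty\le C\sqrt{\log(2k/\delta)/m}$.*

Part (a) concerns the true reward, which is fixed but unknown. Part (c) says that the same learner keeps the Syed–Schapire guarantee for all rewards simultaneously. The next result shows that no term in (a) can be improved.

**Theorem 2.** *Let $k\ge1$, $\gamma\in(0,1)$, $0<\epsilon\le c$, $0<\delta\le1/8$ and $\Delta_0\in[0,2]$. Let $m^*$ be the least $m$ such that, for every MDP\R with discount $\gamma$ and $k$ features, some learner has shortfall at most $\epsilon$ with probability at least $1-\delta$ whenever $\Delta\le\Delta_0$. Then*

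$$m^*=\Theta\left(\frac{\log(1+\epsilon\sqrt k)+(\epsilon+\Delta_0)\log(1/\delta)}{\epsilon^2}\right),\tag{3}$$

*with absolute implied constants. The minimax expected shortfall is $\Theta(\min\{1,b/m\})$. If demonstrations record only states and $k\ge2$, then $\Omega(\epsilon^{-2}\log k)$ of them are needed even when $\Delta_0=0$.*

For example, when $\epsilon\le1/\sqrt k$, matching an arbitrary expert takes $\Theta(\epsilon^{-2}\log(1/\delta))$ demonstrations, just as it does with one feature. Matching an optimal expert takes $\Theta((\sqrt k+\log(1/\delta))/\epsilon)$.

Appendix A contains the proofs. Their main task is to bound (2). This is an offset process in the spirit of Liang et al. (2015). Bullins et al. (2026) bound a related process, up to logarithmic factors, to estimate the distance from a mean to the convex hull of a sample. To avoid such factors we repeatedly halve the number of demonstrations that remain to be analyzed, using a log-concave exponential-weights measure. This step is modeled on partial coloring (Spencer, 1985), and $b$ is the rate in Spencer's theorem. We treat what remains by chaining with Maurey's sampling method (Pisier, 1981). The link between noise and suboptimality uses the special-function method of Burkholder (1984).

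## 5. Discussion and Conclusions

Known dynamics let a learner separate the expert's choices from the expert's luck. Once this is done, the error has three sources: identifying the relevant features, rare situations that were never demonstrated, and the expert's own suboptimality. Eq. (3) gives the cost of each, and shows that these costs add.

We have not improved the number of planning calls, which is the subject of Abbeel and Ng's Theorem 1, and our constants are large. It remains open whether (3) can be attained in polynomial time.

## A. Proofs of Theorems

Theorem 1 is trivial if $b>m$, so in proving it we assume $b\le m$. Then $\ell:=\log 2k\le Cb$. For $\eta\in(0,1]$ and $a\ge0$ let

$$\chi_\eta(a)=\begin{cases}\eta a^2,&a\le1/\eta,\\2a-1/\eta,&a>1/\eta.\end{cases}$$

This function is convex, is at most $\min\{\eta a^2,2a\}$, and satisfies $\chi_\eta(a+a')\le2\chi_\eta(a)+2\chi_\eta(a')$. We also use $\psi(a)=\min\{a^2,1\}$ and $G(a)=a^2e^{c_1a}$, where $c_1$ is a small absolute constant.

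Fix a finitely supported prior on pairs $(P,w)\in\mathcal P\times B$. Draw $(P,w)$, and then draw the demonstrations from $P$. The symbols $E_i$ and $\Pr_i$ condition on $\tau_1,\dots,\tau_{i-1}$ only. Under them $\tau_i$ has law $Q_i$, and the $d_{i,t}$ are martingale differences. Set $d_{i,N+1}=0$.

**Schedules.** A schedule $\sigma$ assigns to each $i$ a stopping time $\sigma_i\in\{1,\dots,N+1\}$ for the entries of $\tau_i$. The stopping rule may depend on earlier demonstrations. Given $\sigma$, define

$$\xi_i=\sum_{t\ge\sigma_i}d_{i,t},\qquad q_i(u)=\max_{t\ge\sigma_i}|u\cdot(d_{i,\sigma_i}+\dots+d_{i,t})|,\qquad p_i=\Pr\nolimits_i(\sigma_i\le N),$$

$$Z(\sigma)=\sum_i(\xi_i-E_i\xi_i),\qquad |\sigma|=\sum_ip_i .$$

For $\sigma\equiv1$ we have $Z(\sigma)=\sum_iX_i$ and $|\sigma|=m$, and we write $q_i^*$ for $q_i$.

**Deviation bounds.** Let $\mathcal F$ be a finite family of real sequences $(f_i)$ adapted to the demonstrations, and let $\lambda>0$. Since $e^a\le1+a+a^2e^{|a|}$, the exponential supermartingale and a union bound show that, with probability at least $1-e^{-x}$, every member satisfies

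$$\sum_i(f_i-E_if_i)\le\lambda\sum_iE_i\big[f_i^2e^{\lambda|f_i|}\big]+\frac{\log|\mathcal F|+x}{\lambda}.\tag{4}$$

Similarly, since $1+(e-1)p_i\le e^{2p_i}$, with probability at least $1-e^{-x}$,

$$\#\{i:\sigma_i\le N\}\le2|\sigma|+x.\tag{5}$$

**Sampling.** Each $u\in B$ is the mean of a random signed coordinate vector. Let $\kappa_l\ge|u_l|$ be the probability that this vector uses coordinate $l$. An *$r$-sample* $\tilde u$ of $u$ is the average of $r$ independent copies. We write $\mathbf E$ for expectation over these auxiliary samples. The Marcinkiewicz–Zygmund inequality gives, for $\beta\ge2$ and $y\in\mathbb R^k$,

$$\mathbf E|(\tilde u-u)\cdot y|^\beta\le C_\beta r^{-\beta/2}\sum_l\kappa_l|y_l|^\beta.\tag{6}$$

The first lemma shows that noise implies suboptimality, with no dependence on the horizon.

**Lemma 3.** *For $u\in\mathbb R^k$ and $a>0$, $\Pr_i(q_i^*(u)\ge a)\le2\Delta_i(u)/a$. Consequently, for every schedule, $\Pr_i(q_i(u)\ge a)\le4\Delta_i(u)/a$ and $E_i\psi(q_i(u))\le8\Delta_i(u)$.*

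*Proof.* By homogeneity take $a=1$. Let $S_t=u\cdot(d_{i,1}+\dots+d_{i,t})$. Given the first $t$ entries, let $W_t\ge0$ be the best conditional expectation of $u\cdot\Phi$ that any continuation policy attains, minus its conditional expectation under $Q_i$. Thus $W_0=\Delta_i(u)$. Consider

$$U(s,v)=(1-v-s)_+(1-v+s)_+ .$$

As a function of $v$ this is a product of nonnegative, nonincreasing convex functions, so it is nonincreasing and convex.

When a state is revealed, $S$ is unchanged and $W$ has a mean-zero increment. When an action is revealed, $S$ has a mean-zero increment $d$. The best attainable value cannot increase, so $W_t\le W_{t-1}-d$. Also $U(s+d,v-d)$ is convex in $d$, because its first factor is constant. In both cases Jensen's inequality applies, so $U(S_t,W_t)$ is a submartingale.

Stop it when $|S_t|\ge1$. For $v\ge0$ we have $U\le1$, with $U=0$ if $|s|\ge1$. Hence $\Pr_i(q_i^*(u)<1)\ge U(0,W_0)\ge1-2W_0$. The other claims follow from $q_i\le2q_i^*$ and integration. □

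**Lemma 4.** *For every schedule, $u\in B$ and $\beta\ge2$,*

$$E_i\,q_i(u)^\beta\le(4\beta)^\beta p_i.\tag{7}$$

*If $\tilde u$ is an $r$-sample of $u$ and $a>0$, then*

$$\mathbf E\,E_i\,G\big((q_i(\tilde u)-a)_+\big)\le C\Delta_i(u)+C_\beta(ra^2)^{-\beta}p_i.\tag{8}$$

*Proof.* Condition on the history at time $\sigma_i\le N$. The later terms $u\cdot d_{i,t}$ are obtained by deleting some increments of a martingale whose total change is at most 2. Burkholder (1984) shows that predictable multipliers in $[-1,1]$ increase the $L_\beta$ norm of a martingale by a factor of at most $\beta-1$. Since $|u\cdot d_{i,\sigma_i}|\le2$, the conditional $L_\beta$ norm of $u\cdot\xi_i$ is at most $2\beta$. Doob's maximal inequality gives (7).

Next we claim that $E_iG(4q_i^*(u))\le C\Delta_i(u)$. On the event $q_i^*(u)<1$, the integrand is at most $C\psi(q_i^*(u))$, and Lemma 3 applies. For the complement, apply (7) to the schedule that stops when $|S_t|$ first reaches 1. That schedule has $p_i\le2\Delta_i(u)$ and $q_i^*(u)\le1+q_i(u)$. The claim follows for small $c_1$.

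Return to the given schedule and put $D=q_i(\tilde u-u)$. Then

$$G\big((q_i(\tilde u)-a)_+\big)\le G(2q_i(u))+G(2D)\mathbf 1[D>a].$$

The claim bounds the first term. By (7), $E_iG(2D)^2\le Cp_i$. By Doob's inequality, (6) and (7), all with exponent $4\beta$, we have $\mathbf E\Pr_i(D>a)\le C_\beta(ra^2)^{-2\beta}p_i$. Cauchy–Schwarz gives (8). □

The next lemma is the halving step.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\theta\in(0,1]$, $x\ge1$ and $n>0$ satisfy $k\log(1+n/k)+x\le c_0\theta^2n$. For every schedule $\sigma$ there is a schedule $\sigma'\ge\sigma$ such that, outside an event of probability $e^{-x}$, the condition $|\sigma|\le n$ implies the following for all $u\in B$:*

*(i) $|\sigma'|\le n/2$;*

*(ii) $u\cdot(Z(\sigma)-Z(\sigma'))\le\theta\,\Gamma(u)+C\theta\sqrt k$;*

*(iii) $|u\cdot(d_{i,\sigma_i}+\dots+d_{i,t})|\le C\theta^2(\Gamma(u)+\sqrt k)$ whenever $\sigma_i\le t<\sigma_i'$.*

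*Proof.* For a log-concave probability measure $\nu$ on $\mathbb R^k$, let $s(y)=(\int(v\cdot y)^2d\nu(v))^{1/2}$. Borell's (1974) lemma says that the $L_\beta(\nu)$ norm of $v\cdot y$ is at most $C\beta s(y)$ for $\beta\ge1$. Taylor expansion and the Paley–Zygmund inequality then give

$$\int(e^{v\cdot y}-1-v\cdot y)\,d\nu\le Cs(y)^2\ \text{ if }s(y)\le c,\qquad \int\psi(v\cdot y)\,d\nu\ge c\,\psi(s(y))\ \text{ for all }y.\tag{9}$$

*Construction.* Let $L$ be a large absolute constant, and put

$$\lambda=\theta/L,\qquad \rho=1/(48L),\qquad z=\rho n/\sqrt k,\qquad c_0=1/(4L^2).$$

Let $\nu_0$ be uniform on $(z+\rho\sqrt k)B$. Starting from $F_0=0$, we define concave functions $F_i$ and log-concave probability measures $\nu_i\propto e^{F_i}\nu_0$.

At stage $i$ let $s$ be the seminorm of $\nu_{i-1}$. Let $\sigma_i'$ be the first $t\in[\sigma_i,N]$ with $s(d_{i,\sigma_i}+\dots+d_{i,t})>1$, or $N+1$ if there is none. Write $p_i'=\Pr_i(\sigma_i'\le N)$, and set

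$$y_i=\sum_{\sigma_i\le t<\sigma_i'}d_{i,t},\qquad \zeta_i=y_i+d_{i,\sigma_i'},\qquad Y_i=y_i-E_iy_i,$$

$$h_i(v)=\inf_{u,u'\in\mathbb R^k}\big\{\Delta_i(u)+\Delta_i(u')+E_i|(v-u+u')\cdot\zeta_i|\big\},$$

$$F_i(v)=F_{i-1}(v)+\lambda v\cdot Y_i-L\lambda^2h_i(v).$$

The function $h_i$ is convex, even, nonnegative and determined by the earlier demonstrations. Also $\sum_iY_i=Z(\sigma)-Z(\sigma')$.

*A supermartingale.* Let $a_i=E_i\psi(s(\zeta_i))$. Always $s(y_i)\le1$. If $\sigma_i'\le N$ then $s(\zeta_i)>1$, and otherwise $\zeta_i=y_i$. Hence

$$p_i'\le a_i,\qquad E_is(Y_i)^2\le E_is(y_i)^2\le a_i,\qquad s(Y_i)\le2.$$

Let $g(v)=E_i\psi(v\cdot\zeta_i)\in[0,1]$. The value of $\psi$ at a sum of three terms is at most three times the sum of its values, and $\psi(a)\le|a|$. So Lemma 3 gives $g\le24h_i$. Let $r(v)=E_ie^{\lambda v\cdot Y_i}-1\ge0$. Since $L\lambda^2\le1$,

$$E_ie^{F_i(v)-F_{i-1}(v)}\le r(v)+e^{-L\lambda^2g(v)/24}\le1+r(v)-L\lambda^2g(v)/48 .$$

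By (9), $\int r\,d\nu_{i-1}\le C\lambda^2a_i$ and $\int g\,d\nu_{i-1}\ge ca_i$. For large $L$, the $\nu_{i-1}$-integral of the display is therefore at most $1-\lambda^2p_i'$. Thus

$$\exp\Big(\lambda^2\sum_{j\le i}p_j'\Big)\int e^{F_i}d\nu_0$$

is a nonnegative supermartingale starting at 1. With probability at least $1-e^{-x}$ it never exceeds $e^x$. Assume this, and assume $|\sigma|\le n$.

*Conclusions.* For $u\in B$ let $\bar\nu_{\pm u}$ be uniform on $\pm zu+\rho\sqrt kB$. Its relative entropy with respect to $\nu_0$ is $k\log(1+n/k)$. The uniform law on $\sqrt kB$ has covariance at most $(2/k)I$. By (7) and Cauchy–Schwarz, $E_i\|\zeta_i\|_2\le8\sqrt k\,p_i$. Hence

$$\int h_i\,d\bar\nu_{\pm u}\le z\Delta_i(u)+12\rho p_i .$$

Substitute these bounds in the identity

$$\mathrm{KL}(\bar\nu\|\nu_i)=\mathrm{KL}(\bar\nu\|\nu_0)-\int F_i\,d\bar\nu+\log\int e^{F_i}d\nu_0 .$$

For both signs and every $i$ we obtain

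$$\mathrm{KL}(\bar\nu_{\pm u}\|\nu_i)+\lambda^2\sum_{j\le i}p_j'+\lambda z\Big[\pm u\cdot\sum_{j\le i}Y_j-\theta\,\Gamma(u)\Big]\le\frac{\lambda^2n}2.\tag{10}$$

Take $i=m$. Then $u=0$ gives (i), and general $u$ gives (ii).

For (iii), use (10) at stage $i-1$, with the sign that makes the linear term nonnegative. The partial sum $y$ in (iii) has $s(y)\le1$, so $\int e^{c|v\cdot y|}d\nu_{i-1}\le e$. The variational formula for relative entropy gives

$$cz|u\cdot y|\le1+\lambda^2n/2+\lambda\theta z\,\Gamma(u).$$

Since $1\le c_0\theta^2n$, this proves (iii). □

The next two lemmas control what remains after halving.

**Lemma 6.** *Let $x\ge1$ and $n\ge\Lambda:=\max\{1,\log(ek/n)\}$. For every schedule, outside an event of probability $Ce^{-x}$, the condition $|\sigma|\le n$ implies*

$$u\cdot Z(\sigma)\le\tfrac14\Gamma(u)+C(\sqrt{n\Lambda}+\ell+x)\qquad\text{for all }u\in B.$$

*Proof.* Choose $J\ge0$ with $64^J\le n/\Lambda<64^{J+1}$. For $0\le j\le J$ put $t_j=8^{-j}$ and $r_j=4^J16^j$, and let $u_j$ be an $r_j$-sample of $u$. Let $[a]_t$ denote $a$ clipped to $[-t,t]$, and let $T_t(a)=a-[a]_t$. For $y\in\mathbb R^k$, let $\bar y$ be $y$ with its coordinates clipped to $[-2^J,2^J]$. Define

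$$f_0(y)=T_1(u_0\cdot y),\qquad f_{J+1}(y)=[u_J\cdot\bar y]_{t_J},$$

$$f_j(y)=\big[T_{t_j}(u_j\cdot\bar y)-T_{t_{j-1}}(u_{j-1}\cdot\bar y)\big]_{2t_{j-1}}\qquad(1\le j\le J).$$

*Approximation.* Put $\omega(a)=\min\{t_Ja^4,|a|\}$ and $\Omega(y)=\sum_l\kappa_l\omega(y_l)$. Both $|y_l-\bar y_l|$ and $t_J\bar y_l^4$ are at most $\omega(y_l)$. Let $D_j=|(u_j-u)\cdot\bar y|+|(u_{j-1}-u)\cdot\bar y|$. Since $r_j^{-2}t_j^{-3}=2^{j-J}t_J$, Eq. (6) gives

$$\mathbf E\,D_j^4/t_j^3\le C2^{j-J}\Omega(y).\tag{11}$$

The difference inside the definition of $f_j$ is at most $D_j+t_{j-1}$ in absolute value. Clipping therefore changes it by at most $(D_j-t_{j-1})_+\le D_j^4/t_j^3$. Without clipping, these differences telescope. The two replacements of $y$ by $\bar y$, against $u_0$ and $u_J$, each cost at most $\Omega(y)$ on average. As $\mathbf Eu_J=u$, we get

$$\Big|u\cdot y-\sum_{j=0}^{J+1}\mathbf Ef_j(y)\Big|\le C\,\Omega(y).\tag{12}$$

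By (7), $E_i\Omega(\xi_i)\le Ct_Jp_i$. Apply (4), with a small constant $\lambda$, to the $k$ sequences $\omega(\xi_{i,l})$. Using (7) again, this gives $\sum_i\Omega(\xi_i)\le C(t_Jn+\ell+x)$ for all $u$ at once.

*Variances.* For $1\le j\le J$ we have $|f_j|\le16t_j$. Moreover $f_j(y)=0$ unless one of $|u\cdot y|$, $|u\cdot(y-\bar y)|$ and $D_j$ exceeds $t_j/3$. Lemma 3, Markov's inequality and (11) give

$$\mathbf E\,E_if_j(\xi_i)^2\le Ct_j(\Delta_i(u)+t_Jp_i).$$

By (8) with $\beta=2$, we have $\mathbf EE_iG(|f_0(\xi_i)|)\le C(\Delta_i(u)+t_Jp_i)$. Finally, $E_if_{J+1}(\xi_i)^2\le t_J^2p_i$.

*Deviations.* As $u$ ranges over $B$, an $r$-sample takes at most $\binom{2k+r}{r}$ values. So for $j\le J$, the logarithm of the number of possible functions $f_j$ is at most $Cr_j\Lambda(1+J-j)$. For $f_{J+1}$ it is at most $Cr_J\Lambda$.

For $j\le J$ apply (4), with $x+j$ in place of $x$ and

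$$\lambda_j=c\,\big[(1+j)^{-2}+(1+J-j)^{-2}\big]/t_j .$$

For $f_{J+1}$ apply (4) with $\lambda=1/t_J$. These bounds hold for all values of the samples, so we may average them under $\mathbf E$. For small $c$, the variance terms sum to at most $\frac14\Gamma(u)+Ct_Jn$. Since $t_jr_j=2^{j-J}/t_J$, the other terms sum to at most $C(\Lambda/t_J+x)$. Combine this with (12), and note that $t_Jn+\Lambda/t_J\le C\sqrt{n\Lambda}$. □

**Lemma 7.** *Let $x,n\ge1$ and $\eta\in(0,1]$. For every schedule, outside an event of probability $Ce^{-x}$, the condition $|\sigma|\le n$ implies*

$$\sum_i\chi_\eta(q_i(u))\le C\big(\eta\,\Gamma(u)+\ell(1+n/\ell)^{1/56}+x\big)\qquad\text{for all }u\in B.$$

*Proof.* Let $J=112$ and $K=\lceil(n/\ell)^{1/J}\rceil$. For $1\le j\le J+1$, let $u_j$ be a $K^j$-sample of $u$, and put

$$t_j=K^{-(j-1)/2},\qquad \varphi_j(a)=\chi_\eta((a-t_j)_+).$$

Let $g_1=\varphi_1$, and let $g_j=\min\{\varphi_j,t_{j-1}^2\}$ for $j\ge2$. Since

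$$(a-t_j)_+\le(a-t_{j-1})_++\min\{(a-t_j)_+,t_{j-1}\},$$

we have $\varphi_j\le2\varphi_{j-1}+2g_j$.

Each function $\varphi_j\circ q_i$ is convex, and $u_j$ is an average of $K$ copies of $u_{j-1}$. So $\mathbf E\varphi_{j-1}(q_i(u_j))\le\mathbf E\varphi_{j-1}(q_i(u_{j-1}))$, and likewise $\varphi_{J+1}(q_i(u))\le\mathbf E\varphi_{J+1}(q_i(u_{J+1}))$. Iterating over the constant number of levels gives

$$\chi_\eta(q_i(u))\le2K^{-J}\mathbf 1[\sigma_i\le N]+C\sum_{j=1}^{J+1}\mathbf E\,g_j(q_i(u_j)).$$

By (5), the first terms sum to at most $C(\ell+x)$.

There are at most $e^{K^j\ell}$ possible values $v$ of $u_j$. Apply (4) to the sequences $g_j(q_i(v))$, using $\lambda=c_1/4$ for $j=1$ and $\lambda=t_{j-1}^{-2}$ for $j\ge2$. For $j=1$ use $\chi_\eta(a)\le\min\{\eta a^2,2a\}$. For $j\ge2$ use $\lambda g_j\le1$ and $t_{j-1}^2K^j=K^2$. In either case,

$$\sum_ig_j(q_i(v))\le C\eta\sum_iE_iG\big((q_i(v)-t_j)_+\big)+C(K^2\ell+x).$$

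Average over $v=u_j$ and use (8) with $\beta=J$, noting that $K^jt_j^2=K$. The result is at most $C(\eta\Gamma(u)+K^{-J}n+K^2\ell+x)$, which proves the lemma. □

**Lemma 8.** *Let $\eta\in(0,1]$ and $x\ge1/\eta$. With probability at least $1-Ce^{-x}$, every $u\in B$ satisfies*

$$u\cdot\sum_iX_i\le\tfrac12\Gamma(u)+C(b+x),\qquad \sum_i\chi_\eta(q_i^*(u))\le C(\eta\,\Gamma(u)+b+x).\tag{13}$$

*Proof.* Put $n_j=2^j(k+x)$ and $\theta_j=2^{-j/3}$. For $j\ge1$ we have

$$k\log(1+n_j/k)+x+j\le Cj(k+x),\qquad \theta_j^2n_j=2^{j/3}(k+x).$$

So there is an absolute $j_0$ such that Lemma 5 applies to $(\theta_j,x+j,n_j)$ for all $j>j_0$, and $\sum_{j>j_0}\theta_j\le1/4$.

Choose $j_1\ge j_0$ with $n_{j_1}\ge m$, and let $\sigma^{(j)}\equiv1$ for $j\ge j_1$. For $j=j_1,\dots,j_0+1$, obtain $\sigma^{(j-1)}$ from $\sigma^{(j)}$ by Lemma 5. Outside an event of probability $Ce^{-x}$, we have $|\sigma^{(j)}|\le n_j$ for all $j\ge j_0$, and all conclusions of that lemma hold.

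Sum conclusion (ii) over $j$, and apply Lemma 6 to $\sigma^{(j_0)}$ with $n=\min\{m,n_{j_0}\}$. For this $n$ we have $n\ge\Lambda$ and $\sqrt{n\Lambda}\le C(b+x)$. This proves the first inequality.

For the second, suppose first that $m\le k$, and apply Lemma 7 to $\sigma\equiv1$. It suffices that $\ell(1+m/\ell)^{1/56}\le Cb$. If $m\le\sqrt k$, this follows from $\ell\le C\log(ek/m)\le Cm$. If $m>\sqrt k$, it follows from $\ell\le C\log 2m$.

Now suppose $m>k$. Apply Lemma 7 and (5) to every $\sigma^{(j)}$, with $n=n_j$ and with $x+j$ in place of $x$. In particular, at most $3n_j$ indices $i$ have $\sigma_i^{(j)}\le N$. Given $u$, let $R=\Gamma(u)+\sqrt k+x$, and take the least $j\ge j_0$ with $2^{j/6}\ge R^2$. Then $n_j\le CR^{14}$.

Let $q_i$ refer to $\sigma^{(j)}$. By conclusion (iii),

$$q_i^*(u)\le q_i(u)+a_i,\qquad\text{where }a_i=CR\sum_{j'>j}\theta_{j'}^2\,\mathbf 1[\sigma_i^{(j')}\le N].$$

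By the triangle inequality,

$$\Big(\sum_ia_i^2\Big)^{1/2}\le CR\sum_{j'>j}\theta_{j'}^2\sqrt{n_{j'}}\le CR\sqrt{k+x}\;2^{-j/6}\le C .$$

Therefore

$$\sum_i\chi_\eta(q_i^*(u))\le C(\eta\,\Gamma(u)+\ell R^{1/4}+x+j).$$

Since $R\ge\sqrt k$, we have $\ell R^{1/4}+j\le C\sqrt R\le C(\eta R+1/\eta)$. This proves the second inequality. □

**Proof of Theorem 1.** We first analyze the procedure of Section 3 under the prior. Let $x\ge1$.

*The projection.* By (2) and Lemma 8, $m\|\hat\mu-\bar\mu\|_\infty\le C(b+x)$ with probability at least $1-Ce^{-x}$. Integrating, its expectation is at most $Cb$. By (1), the prior average of $\|E_P\hat\mu-\mu(P)\|_\infty$ is then at most $Cb/m$.

*The true reward.* Condition on $(P,w)$ and on the first $i-1$ demonstrations. Let $S_t=w\cdot(d_{i,1}+\dots+d_{i,t})$. Let $M_t$ be the expectation of $S_N$ under $P$, given the first $t$ entries. By the argument for (1), $M_t-S_t$ is the difference between the conditional expectations of $w\cdot\Phi$ under $P$ and under $Q_i$. Hence $|M_t-S_t|\le2$.

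Fix $\eta\le1/16$. Let $\vartheta$ be the first $t$ with $\eta|S_t|\ge1/4$, or $N$ if there is none. Then

$$\exp\big(\pm\eta S_N-16\eta\chi_\eta(q_i^*(w))\big)\le1\pm\eta M_\vartheta .$$

Indeed, if $\eta q_i^*(w)<1/4$, then $M_\vartheta=S_N$, and $e^{a-a^2}\le1+a$ for $|a|\le1/2$. Otherwise the left side is at most $e^{-3/4}<1/2$, while $\eta|M_\vartheta|\le1/4+4\eta\le1/2$.

The right side has expectation $1\pm\eta M_0\le e^{\pm\eta M_0}$. By (1), the sum of $S_N-M_0$ over all demonstrations is $V:=m\,w\cdot(\bar\mu-\mu(P))$. So with conditional probability at least $1-2e^{-x}$ given $(P,w)$,

$$|V|\le x/\eta+16\sum_i\chi_\eta(q_i^*(w)).$$

Choose $\eta$ to be the largest power of two not exceeding $\min\{c,\sqrt{x/(m\Delta_P(w))}\}$. This depends on $(P,w)$, so we invoke Lemma 8 for every power of two $\eta\le1$, with $x/\eta$ in place of $x$. The failure probabilities sum to at most $Ce^{-x}$. From (13) we obtain

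$$|V|\le C(\eta\,\Gamma(w)+b+x/\eta),$$

$$\Gamma(w)=m\Delta_P(w)+w\cdot\sum_iX_i-V\le m\Delta_P(w)+\tfrac12\Gamma(w)+C(b+x/\eta)+|V|.$$

For small $c$, eliminating $\Gamma(w)$ gives $|V|\le C(\eta m\Delta_P(w)+b+x/\eta)$. Adding the projection error, we have with probability at least $1-Ce^{-x}$ that

$$m|w\cdot(\hat\mu-\mu(P))|\le C_1\Big(b+x+\sqrt{m\Delta_P(w)\,x}\Big).\tag{14}$$

*All rewards.* Write

$$m(\bar\mu-\mu(P))=\sum_i(\Phi(\tau_i)-\mu(P))-\sum_i(\Phi(\tau_i)-\mu(Q_i)-X_i).$$

Given $P$, Hoeffding's inequality applies to each coordinate of the first sum. The terms of the second sum have mean zero under $E_i$, and their coordinates are subexponential by (7), so (4) applies to them. Also $\|\hat\mu-\mu(P)\|_\infty\le\min\{2,2\|\bar\mu-\mu(P)\|_\infty\}$. Hence

$$m\|\hat\mu-\mu(P)\|_\infty^2\le C_2(\ell+x)$$

with probability at least $1-Ce^{-x}$.

*Removing the prior.* Let $\hat\mu$ now be any map from data sets to $M$. Let $x_1$ be the least $x\ge0$ for which (14) holds, and let $x_2=(m\|\hat\mu-\mu(P)\|_\infty^2/C_2-\ell)_+$. The right side of (14) is concave and increasing in $x$, so $x_1$ is convex in $\hat\mu$. So is $x_2$. The loss

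$$\mathcal L(\hat\mu;P,w)=E_Pe^{x_1/2}+E_Pe^{x_2/2}+\frac mb\|E_P\hat\mu-\mu(P)\|_\infty\tag{15}$$

is therefore convex and continuous on the compact convex set of such maps.

We have shown that for every finitely supported prior, some map has average loss at most an absolute constant $C_3$. By the minimax theorem, for every finite set of pairs $(P,w)$, some map has loss at most $C_3$ on each of them. By compactness, one map has loss at most $C_3$ on all pairs. Markov's inequality applied to the first two terms of (15) gives (a) and (c). The third term gives (b). □

**Proof of Theorem 2.** The ratio $b(k,m)/m$ decreases in $m$, and reaches $\epsilon$ at $m=\Theta(\epsilon^{-2}\log(1+\epsilon\sqrt k))$. So the upper bounds follow from Theorem 1.

For the lower bounds, take start states $1,\dots,n$, each of probability $p$. Put the remaining probability on an absorbing state with zero features. From state $i$, the action $\pm1$ leads to an absorbing state with features $\pm y_i$. A policy whose mean action at $i$ is $z_i\in[-1,1]$ has feature expectations $p\sum_iz_iy_i$.

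*Dependence on $k$.* We first construct $n\le m$ vectors $y_i\in[-1,1]^k$ and a number $\alpha$ such that

$$\Big\|\sum_ia_iy_i\Big\|_\infty\ge\alpha\|a\|_1\ \text{ for all }a\in\mathbb R^n,\qquad \alpha n\ge c\min\{m,b\}.\tag{16}$$

Let $1\le d\le n$ and $\alpha=\sqrt{d/(8n)}$. Split the indices into $d$ blocks of size at most $2n/d$, and let $s\in\{\pm1\}^n$ be uniform. By the Paley–Zygmund inequality and symmetry, each block $I$ independently satisfies

$$\sum_{i\in I}s_ia_i\ge\tfrac12\|a_I\|_2\ge\alpha\|a_I\|_1$$

with probability at least $3/32$. So every halfspace $\{s:s\cdot a\ge\alpha\|a\|_1\}$ has measure at least $q=(3/32)^d$.

By the ε-net theorem (Haussler & Welzl, 1987), there are $O((n/q)\log(2/q))\le nC_4^d$ sign vectors that meet every halfspace of measure at least $q$. If $nC_4^d\le k$, use them as the rows of a $k\times n$ matrix, padded with zero rows. Its columns $y_i$ satisfy the first part of (16).

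For $k\ge C_4$, choose

$$n=\min\{m,\lfloor k/C_4\rfloor\},\qquad d=\min\{n,\lfloor\log(k/n)/\log C_4\rfloor\}.$$

Then $\alpha n=\sqrt{nd/8}\ge c\min\{m,b\}$. For $k<C_4$, take $n=\alpha=1$ and let $y_1$ be a coordinate vector.

By (16) and the Hahn–Banach theorem, for each $s\in\{\pm1\}^n$ there is $w_s\in B$ with $w_s\cdot y_i=\alpha s_i$ for all $i$. Let $p=1/(2m)$ and draw $s$ uniformly. Set $w^*=w_s$, and let the expert play $s_i$ at state $i$, which is optimal. The shortfall is

$$\frac\alpha{2m}\sum_i(1-s_iz_i)\in[0,\alpha n/m].$$

Each state $i$ is absent from the data with probability at least $1/2$, and in that case $z_i$ is independent of $s_i$. So the mean shortfall is at least $\alpha n/(4m)$, which proves the claim about expected shortfall. It follows that the shortfall exceeds $\alpha n/(8m)$ with probability at least $1/7>\delta$. For small $\epsilon$, success therefore requires $b/m\le C\epsilon$. This gives the first term of (3).

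*Dependence on $\delta$ and $\Delta_0$.* Take $n=1$, let $y_1$ be a coordinate vector, and let $w^*=sy_1$ for an unknown sign $s$. Let the expert's mean action be $s\kappa$, where $p\kappa=2\epsilon$. A learner with shortfall at most $\epsilon$ has $sz_1>0$, and so identifies $s$.

With $\kappa=1$ the expert is optimal, and state 1 is unseen with probability $(1-2\epsilon)^m$. Hence $(1-2\epsilon)^m\le2\delta$, which gives $m\ge c\epsilon^{-1}\log(1/\delta)$.

If $\Delta_0\ge8\epsilon$, take instead $p=\Delta_0/2$. Then $\kappa\le1/2$ and $\Delta\le\Delta_0$. The relative entropy between the two laws of the data is at most $4mp\kappa^2=32m\epsilon^2/\Delta_0$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $m\ge c\Delta_0\epsilon^{-2}\log(1/\delta)$. Together these bounds prove (3).

*States only.* Take one start state with $k$ actions. Action $j$ leads to a random absorbing state whose features are independent signs. All have mean zero except coordinate $j$, which has mean $4\epsilon$. Let $w^*$ be the $j$th coordinate vector, and let the expert play $j$. A policy with shortfall at most $\epsilon$ plays $j$ with probability at least $3/4$, and so identifies $j$. The $k$ laws of the observed states have pairwise relative entropy at most $Cm\epsilon^2$. Fano's inequality gives $m\ge c\epsilon^{-2}\log k$. □
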